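# Observational Networks Built by Exchanging Rectangular Cells: Sharp Rates for Nondegenerate Design Problems

Claude

*Autonomous unpublished manuscript*

## Preface

Fedorov (1986) proposed to compute optimal designs with bounded density by repeatedly closing one piece of a network and opening another of the same measure. His convergence theorem gives no rate. This paper determines the best possible rate when the pieces are cut out by rectangular cells and the design problem is smooth and nondegenerate. The exponent depends on the dimension $l$ of the region, and not on the number of parameters.

After $s$ exchanges, the smallest possible loss is of order $s^{-2}$ for $l=2$ and $s^{-1}$ for $l=3$. A version of Fedorov's algorithm attains these orders. For $l\ge4$, under a generic condition on second derivatives at one point, the smallest possible loss is of order $s^{-2/\kappa}$, where

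$$\kappa=l-1-\frac{\lfloor (l-2)^2/4\rfloor}{l-2}.$$

The same algorithm then gives only $s^{-2/(l-1)}$. The best order is attained by a construction with overlapping cells that uses knowledge of the optimum. The lower bounds hold for each individual problem satisfying the assumptions, however the cells and step sizes are chosen.

## 1. Introduction

Consider the regression $y=\vartheta^Tf(x)+\varepsilon$ on $X\subset R^l$, where the distribution of stations may not exceed a given measure $\Psi$. If $\Psi$ is atomless, it suffices to consider restrictions of $\Psi$ to sets (Wynn, 1982; Fedorov, 1986, Theorem 1). A *design* will therefore be a set $A\subset X$ with $\Psi(A)=1$. For a convex criterion $\Phi$ with derivative $\dot\Phi$, put

$$M(A)=\int_Aff^Td\Psi,\qquad \gamma(x,A)=f^T(x)\,\dot\Phi[M(A)]\,f(x),$$

$$\operatorname{loss}(A)=\Phi[M(A)]-\min_{A'}\Phi[M(A')].$$

Fedorov's algorithm deletes a set $D_s$ around the worst point of the current design and includes a set $E_s$ around the best vacant point. Both have measure $\delta_s$. His Theorem 3 states that the loss tends to zero when $\sum\delta_s=\infty$ and $\sum\delta_s^2<\infty$. We ask how fast the loss can decrease if the locations and sizes are left entirely free.

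The shapes must be restricted, since otherwise one exchange suffices. Fix a finite set $\mathcal N$ of vectors spanning $R^l$. A *cell* is a set $\{x: a\cdot x\in I_a \text{ for all } a\in\mathcal N\}$, where the $I_a$ are arbitrary intervals. When $\mathcal N$ consists of the coordinate vectors, cells are called *boxes*. Other choices give simplices or hexagonal prisms. An *exchange* is a step

$$A_{s+1}=(A_s\setminus P_s)\cup(Q_s\cap X),\qquad \Psi(A_{s+1})=1, \tag{1}$$

with cells $P_s,Q_s$. For disjoint cells this is Fedorov's step with $D_s=A_s\cap P_s$ and $E_s=(Q_s\cap X)\setminus A_s$. The initial design $A_0$ is always a fixed finite union of cells, intersected with $X$.

Two examples show what can happen. They are verified in Section 5.

*Example 1.* Take the D-criterion, $f^T=(1,x_1,\dots,x_l)$ and a uniform $\Psi$ on a cube, with $\Psi(X)>1$. The least loss after $s$ exchanges of boxes is of order $s^{-2/\lceil l/2\rceil}$. No other $\mathcal N$ gives a better order.

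*Example 2.* For $l\ge4$, a suitable, arbitrarily small quadratic perturbation of the density in Example 1 changes the best order for boxes to $s^{-2/\kappa}$.

The table gives the exact exponents $\beta$ in $s^{-\beta}$ for boxes, under assumptions (a)–(e) of Section 2.

| $l$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Algorithm of Section 4 | 2 | 1 | 2/3 | 1/2 | 2/5 | 1/3 |
| Best exchanges, smooth $f$, generic condition (f) if $l\ge4$ | 2 | 1 | 4/5 | 3/5 | 1/2 | 5/12 |
| Best exchanges, $\gamma$ additive at the optimum | 2 | 1 | 1 | 2/3 | 2/3 | 1/2 |

The exchange method was developed further by Fedorov (1989) and applied to sensor location by Uciński (2005). I know of no earlier sharp rate for it. The steepest descent procedure of Gaivoronsky (1985) is a conditional gradient method, for which the rate $O(1/s)$ is standard (Jaggi, 2013). Lower bounds for such methods, including those of Halbey et al. (2026) and Grimmer and Liu (2026), use chosen instances or starting points and do not involve the geometry of $X$.

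A sequence of steps (1), read backwards, is a decision list (Rivest, 1987). For boxes in the plane it is a rectangle rule list (Applegate et al., 2007). From this area we borrow the observation that the first rule to meet a set must meet it in points of one colour. For related arguments with monochromatic rectangles, see Chattopadhyay et al. (2019). The exponent $l-1$ is familiar from approximation of boundaries by disjoint cubes (Scott and Nowak, 2006). The exponent $\lceil l/2\rceil$ arises in a different model in Erickson (1999), and splitting the variables into halves goes back to Horowitz and Sahni (1974). The main new ingredients here are the finite configurations of Lemmas 3 and 4.

Section 2 lists the assumptions. Section 3 proves the lower bounds, Section 4 analyses a version of Fedorov's algorithm, and Section 5 shows that the bounds are attained.

## 2. Characterization of Nearly Optimal Designs

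We assume throughout:

(a) $X=[-1,1]^l$ with $l\ge2$, $\Psi(X)>1$, and the density of $\Psi$ lies between two positive constants;

(b) $f$ is continuously differentiable in a neighbourhood of $X$;

(c) $\Phi$ is convex and has a Lipschitz derivative on a convex neighbourhood of the set of information matrices.

A design $A^*$ is optimal if and only if, for some constant $C^*$, the function

$$g(x)=\gamma(x,A^*)-C^*$$

is nonpositive almost everywhere on $A^*$ and nonnegative almost everywhere off it (Fedorov, 1986, Theorem 2). Fix such a $g$, and assume also:

(d) $\nabla g\ne0$ on $\Gamma=\{x\in X:g(x)=0\}$.

Then $\Gamma$ is a null set, and we take $A^*=\{x\in X:g(x)<0\}$. The lower bounds use one or both of the following conditions, in which subscripts of $g$ denote derivatives:

(e) at some point $x^0\in\Gamma$ interior to $X$, the vector $\nu=\nabla g(x^0)$ is not a linear combination of fewer than $l$ vectors of $\mathcal N$;

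(f) the cells are boxes, (e) holds, $g$ is of class $C^3$ near $x^0$, and at $x^0$

$$\frac{g_{ik}}{g_ig_k}+\frac{g_{jn}}{g_jg_n}\ne\frac{g_{in}}{g_ig_n}+\frac{g_{jk}}{g_jg_k}\quad\text{for all distinct } i,j,k,n.$$

For boxes, (e) says that no first derivative of $g$ vanishes at $x^0$. The inequalities in (f) exclude only a proper algebraic set of values of the derivatives at that point.

Put $p=\lceil l/2\rceil$ and $q=\lfloor l/2\rfloor$. Positive constants $c,C$ may change from line to line. They may depend on the problem, $\mathcal N$ and $A_0$, but not on $s$ or on the exchanges.

**Lemma 1.** *For $t>0$ we have $\Psi(|g|\le t)\le Ct$. For every design $A$, the quantity $I(A)=\int_{A\triangle A^*}|g|\,d\Psi$ satisfies*

$$c\,\Psi(A\triangle A^*)^2\le I(A)\le\operatorname{loss}(A)\le C\,I(A). \tag{2}$$

*Proof.* Near each point of $\Gamma$, some partial derivative of $g$ is bounded away from zero. Fubini's theorem and compactness give the first claim. Hence $\Psi(A\triangle A^*)\le Ct+I(A)/t$, and minimizing over $t$ gives the first inequality in (2).

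Since $\Psi(A)=\Psi(A^*)$, the linear term of $\Phi[M(A)]-\Phi[M(A^*)]$ equals $I(A)$. By (c), the remainder lies between $0$ and $C\Psi(A\triangle A^*)^2$. ∎

## 3. Lower Bounds for Procedures of Exchange Type

The method is to place a small finite configuration of points across $\Gamma$, in such a way that a cell can rarely pick out points from one side only.

Assume (e). Let $O$ be a sufficiently small fixed ball about $x^0$, and put

$$S_h=\{x\in O:|g(x)|\le h/8\}.$$

For small $h$ its volume is at least $ch$. A *test family* consists of a finite set $Z$, independent of $h$, and maps $y_z:O\to X$, $z\in Z$, defined for all small $h$, such that:

- each $y_z$ tends to the identity in $C^1$ as $h\to0$;
- for $x\in S_h$, all the values $g(y_z(x))$ have modulus at least $h/4$, and both signs occur.

If $a_1,\dots,a_k\in\mathcal N$ are independent and $k\le l-1$, then for any intervals $J_i$,

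$$\operatorname{vol}\{x\in S_h:\ a_i\cdot y_z(x)\in J_i,\ i\le k\}\le Ch\prod_{i\le k}|J_i|. \tag{3}$$

Indeed, complete the $a_i$ to $l-1$ independent vectors of $\mathcal N$. By (e), the map $x\mapsto(g(x),a_1\cdot y_z(x),\dots,a_{l-1}\cdot y_z(x))$ has derivative close to a fixed invertible matrix. It is therefore injective on $O$, with Jacobian bounded away from zero.

Call $x\in S_h$ *exceptional* for a cell $P$ if $P$ contains some of the points $y_z(x)$, and $g$ has the same sign at all those it contains.

**Lemma 2.** *List the cells of $A_0$, followed by $P_0,Q_0,\dots,P_{s-1},Q_{s-1}$. Let $V$ be the sum of the volumes of their exceptional sets. For small $h$,*

$$ch\le V+C\operatorname{loss}(A_s)/h. \tag{4}$$

*Proof.* By (2), the points $x\in S_h$ for which some $y_z(x)$ lies in $A_s\triangle A^*$ have volume at most $C\operatorname{loss}(A_s)/h$. Take any other $x\in S_h$. Some test point lies in $A_s$, and hence in a listed cell. Consider the last listed cell that contains a test point. The test points in it either all belong to $A_s$ or all lie outside $A_s$. Thus $x$ is exceptional for this cell. ∎

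**Lemma 3.** *Let $F_1,\dots,F_N$ be subspaces such that $\nu$ is orthogonal to none of the $F_i\cap F_j$. There is a finite nonempty set $Z$, on which $\nu\cdot z=\pm1/2$, such that for every $z\in Z$ and every $i$ some $z'\in Z\cap(z+F_i)$ has $\nu\cdot z'=-\nu\cdot z$.*

*Proof.* Choose $v_{ij}\in F_i\cap F_j$ with $\nu\cdot v_{ij}=1$. The positive points of $Z$ are

$$z(t)=\tfrac12v_{11}+\sum_{i,j}t_{ij}(v_{ii}-v_{ij}),\qquad t_{ij}\in\{0,1\}.$$

The negative points are $z(t)-v_{ii}$, where row $i$ of $t$ consists of ones.

From a positive point, fill row $i$ with ones and subtract $v_{ii}$. This is a move in $F_i$. From the negative point $z(t)-v_{ii}$, add $v_{ij}\in F_j$. This gives the positive point in which $t_{ij}$ has been replaced by zero. ∎

**Theorem 1.** *Under (a)–(e), every sequence of exchanges satisfies*

$$\operatorname{loss}(A_s)\ge c\,s^{-2/p},\qquad s\ge1.$$

*More precisely, if $d_t>0$ bounds the diameters of $P_t\cap X$ and $Q_t\cap X$, then*

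$$\operatorname{loss}(A_s)\ge c\Big(1+\sum_{t<s}d_t^{\,l-1-p}\Big)^{-2/p}. \tag{5}$$

*Proof.* Consider the orthogonal complements of all sets of fewer than $p$ vectors of $\mathcal N$. Since $2p-2<l$, condition (e) allows us to apply Lemma 3 to them. For small $O$, the maps $y_z(x)=x+hz$ form a test family, and $g(y_z(x))$ has the sign of $\nu\cdot z$ on $S_h$. Let $K$ bound all the numbers $|a\cdot(z-z')|$, $a\in\mathcal N$.

Suppose that $x$ is exceptional for $P$, with $y=y_z(x)\in P$. Let $B$ be the set of $a\in\mathcal N$ for which $a\cdot y$ is within $Kh$ of an end of $I_a$. If $B$ had rank less than $p$, Lemma 3 would give a test point of the opposite sign in $y+B^\perp$. That point would satisfy all the constraints of $P$, a contradiction.

So $B$ contains $p$ independent vectors. Complete them to $l-1$ independent vectors of $\mathcal N$. If $P\cap X$ has diameter at most $d$, then (3) bounds the exceptional volume of $P$ by $Ch^{1+p}d^{\,l-1-p}$.

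Now take $h=c_1(1+\sum_{t<s} d_t^{\,l-1-p})^{-1/p}$ with $c_1$ small. Then $V$ is at most half the left side of (4), and $\operatorname{loss}(A_s)\ge ch^2$. ∎

For $l\ge4$, mixed second derivatives give a stronger bound. Put

$$\omega=\frac{(p-1)(q-1)}{l-2},\qquad \kappa=l-1-\omega,\qquad b_a=h^{1-\omega/(a-1)}\quad(a>\omega+1).$$

A *type* $T$ is a set $F_T\subset\{1,\dots,l\}$ with $|F_T|>\omega+1$, together with two distinct indices $i_T,j_T\in F_T$. Given $K$, a *$T$-move* is a vector supported on $F_T$ whose coordinates $i_T,j_T$ have modulus at most $Kb_{|F_T|}$, and whose other coordinates have modulus at most $Kh$.

**Lemma 4.** *Let $l\ge4$ and assume (f). There are a test family and a constant $K$ with the following property. For every $x\in S_h$, $z\in Z$ and type $T$, there is a $z'\in Z$ such that $y_{z'}(x)-y_z(x)$ is a $T$-move and $g$ has opposite signs at the two points.*

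*Proof.* Two types with a common coordinate can undo each other's moves, as in Lemma 3. Two types without one will do so through a mixed second derivative. The difficulty is to keep different pairs from interfering.

*Scales.* An ordered pair $\pi=(T,T')$ of types is *joint* if $F_T\cap F_{T'}\neq\emptyset$, which includes $T=T'$. Otherwise it is *disjoint*. In a disjoint pair, call the type with the smaller set the *leader* and the other the *follower*, breaking ties arbitrarily. Let their sets have sizes $j+1\le j'+1$, and put $\theta_\pi=\min(1/2,\omega/j')$. We claim that

$$h^{\theta_\pi}\le b_{j+1},\qquad h^{1-\theta_\pi}\le b_{j'+1},\qquad \theta_\pi\ge1/3. \tag{6}$$

Write $d=l-2$. Since $j+j'\le d$, we have $jj'/(j+j')\le\omega$. Thus $\omega/j+\omega/j'\ge1$ and $\omega/j\ge1/2$, which gives the first inequality. The second is immediate. The third requires $j'\le3\omega$. For even $d$ this follows from $j>\omega=d/4$. For odd $d$ we have $4\omega=d-1/d$, so $j>\omega$ forces $4j\ge d+1$. Then $4j'\le3d-1\le12\omega$, because $d\ge3$.

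Number the disjoint pairs $\pi=1,\dots,E$ so that $\theta_\pi$ does not increase. For a small $\eta>0$, fixed below, put $\lambda_\pi=\eta^{-\pi}h^{\theta_\pi}$ if $\theta_\pi>1/3$, and $\lambda_\pi=\eta^{E+1-\pi}h^{1/3}$ otherwise. For small $h$,

$$\sqrt h\le\eta\lambda_1,\qquad\lambda_\pi\le\eta\lambda_{\pi+1},\qquad\lambda_E\le\eta h^{1/3}. \tag{7}$$

*States.* We define integer variables successively for $\pi=1,\dots,E$. A *key* for $\pi$ is a possible value of the list $(\alpha_{\pi'},\tau_{\pi'})_{\pi'<\pi}$. Let $N_\pi$ be the number of keys, so that $N_1=1$.

- The follower of $\pi$ owns a *clock* $\tau_\pi\in\{0,\dots,N_\pi\}$.
- The leader owns a *mark* $\sigma_{\pi k}\in\{0,\dots,N_\pi\}$ for each key $k$, and also their sum $\alpha_\pi=\sum_k\sigma_{\pi k}$.

Put $G_\pi=\sum_k(\tau_\pi-\sigma_{\pi k})^2$. In addition, every pair, joint or disjoint, has a *counter* $t_\pi$. There is also one *flag*, which is either empty or equal to a type. Initially the counters equal one, the clocks and marks equal zero, and the flag is empty.

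A *call* of the type $T$ performs three operations in order.

1. Go through the disjoint pairs $\pi$ led by $T$. If $t_\pi=0$, take the current key $k$, set $t_\pi=(\tau_\pi-\sigma_{\pi k})^2$, and then set $\sigma_{\pi k}=\tau_\pi$. Also set $t_\pi=1$ for all joint pairs whose first member is $T$.
2. If the flag is empty, set it to $T$. If instead it equals $T_0$, decrease $t_{(T_0,T)}$ by one and empty the flag.
3. For each disjoint pair with follower $T$, set its clock to the least value different from all its marks.

A counter is positive whenever it is about to be decreased. For a joint pair, it was set to one in the preceding call. For a disjoint pair, the claim is clear at the first decrease. Between two successive decreases, the follower performs operation 3 and the leader later performs operation 1, whichever of the two is the first member of the pair. The first such operation 1 finds the clock different from all the marks, and so leaves the counter positive.

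The counters are therefore bounded. Let $Z$ be the finite set of states reachable by calls. It depends only on $l$.

*Points.* Fix $x\in O$, and let $H$ be the Hessian form of $g$ at $x$. With $e_i$ the coordinate vectors, put

$$n_i=e_i/g_i(x),\qquad w_T=n_{i_T},\qquad u_T=n_{i_T}-n_{j_T}.$$

Thus $\nabla g(x)\cdot n_i=1$ and $\nabla g(x)\cdot u_T=0$. For a joint pair, let $v_\pi=n_i$ for a fixed common index $i$.

For a disjoint pair $\pi=(T,T')$, let $v_\pi=w_{T'}$. Put $\epsilon_\pi=1$ if $T'$ is the follower and $\epsilon_\pi=-1$ otherwise. Write $u_\pi$ for the vector $u$ of the leader, and $u'_\pi,w'_\pi$ for the vectors of the follower. By (f), $H(u_\pi,u'_\pi)$ is bounded away from zero on $O$. Define

$$\mu_\pi=-\frac{2\epsilon_\pi h}{\lambda_\pi H(u_\pi,u'_\pi)},\qquad U=\sum_{\pi=1}^E(\lambda_\pi\alpha_\pi u_\pi+\mu_\pi\tau_\pi u'_\pi).$$

We claim that

$$\tfrac12H(U,U)=h\sum_{\pi=1}^E\epsilon_\pi G_\pi+\sum_TR_T+O(\eta h), \tag{8}$$

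where each $R_T$ is a function of the state that changes only during calls of $T$.

To see this, expand the left side. By (7), the terms containing $\mu_\pi\mu_{\pi'}$, or $\lambda_\pi\mu_{\pi'}$ with $\pi<\pi'$, are $O(\eta h)$. Distribute the remaining terms among the $R_T$ as follows.

- The term in $\alpha_\pi^2$ goes to the leader of $\pi$.
- The term in $\alpha_\pi\tau_\pi$ equals $\epsilon_\pi h(G_\pi-N_\pi\tau_\pi^2-\sum_k\sigma_{\pi k}^2)$. Its first part is displayed in (8), its second goes to the follower, and its third to the leader.
- Every other term is a multiple of $\alpha_\pi\beta$, where $\beta$ is $\alpha_{\pi'}$ or $\tau_{\pi'}$ with $\pi'<\pi$. Let $\beta(k)$ be the value of $\beta$ in the key $k$, and write
$$\alpha_\pi\beta=\sum_k\sigma_{\pi k}\beta(k)+\sum_k\sigma_{\pi k}\big(\beta-\beta(k)\big).$$
The first sum goes to the leader of $\pi$ and the second to the owner of $\beta$. A mark $\sigma_{\pi k}$ is changed only when $\beta=\beta(k)$, so changing it does not affect the second sum.

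This proves (8). Whenever one of the distributed terms changes, its coefficient contains $h$ or the amplitude ($\lambda$ or $\mu$) of the changed variable. By (6), a call of $T$ therefore changes $R_T$ by at most $C_\eta b_{|F_T|}$.

Now set $y_z(x)=x+U+W$, where

$$W=h\sum_{\pi=(T,T')}t_\pi(w_T-v_\pi)-h\sum_{\pi=1}^E\epsilon_\pi G_\pi w'_\pi-\sum_TR_Tw_T+\tfrac h2n_1-hw_{\rm flag}.$$

The first sum runs over all pairs, and the last term is absent when the flag is empty. We have $|U|\le C\lambda_E$ and $|W|\le C\lambda_E^2$. Taylor's formula, (7) and (8) give

$$g(y_z(x))=g(x)+\nabla g(x)\cdot W+\tfrac12H(U,U)+O(\lambda_E^3)=g(x)\pm h/2+O(\eta h),$$

with the plus sign exactly when the flag is empty. The implied constants here and in (8) do not depend on $\eta$. Fix $\eta$ so that the error is at most $h/8$. All coefficients are $C^1$ in $x$, and $U+W\to0$ in $C^1$ as $h\to0$. Hence the $y_z$ form a test family, and every call reverses the sign of $g$.

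*Moves.* A call of $T$ changes $U-\sum_{T'} R_{T'}w_{T'}$ only in the coordinates $i_T,j_T$, and by $O(b_{|F_T|})$. It remains to check the other terms of $W$.

- In operation 1 for a disjoint pair, $t_\pi$ gains what $G_\pi$ loses. By the choice of $\epsilon_\pi$, the follower's vector cancels, leaving a bounded multiple of $hw_T$.
- In operation 1 for a joint pair, the change is $0$ or $h(w_T-v_\pi)$.
- Operation 2 contributes $-hw_T$ or $hv_{(T_0,T)}$.
- Operation 3 contributes a bounded multiple of $hw_T$.

All these vectors are $O(h)$ and supported on $F_T$. Since $h\le b_{|F_T|}$, the call produces a $T$-move for a suitable fixed $K$. ∎

**Theorem 2.** *Let $l\ge4$. Under (a)–(f), every sequence of exchanges of boxes satisfies*

$$\operatorname{loss}(A_s)\ge c\,s^{-2/\kappa},\qquad s\ge1.$$

*Proof.* Use the family of Lemma 4. Let $x$ be exceptional for a box $P$, with $y=y_z(x)\in P$. Let $r_i$ be the distance from $y_i$ to the ends of the $i$-th side of $P$. Put $F=\{i:r_i>Kh\}$ and $a=|F|$.

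If $a\le\omega+1$, then at least $\lceil\kappa\rceil$ coordinates have $r_i\le Kh$, and $\lceil\kappa\rceil\le l-1$. By (3), such points $x$ have volume at most $Ch^{1+\kappa}$.

Let $a>\omega+1$. If two indices had $r_i>Kb_a$, they would form with $F$ a type all of whose moves from $y$ stay in $P$. This contradicts Lemma 4. So $l-a$ coordinates have $r_i\le Kh$, and $a-1$ further coordinates have $r_i\le Kb_a$. By (3), such points $x$ have volume at most

$$Ch\cdot h^{l-a}b_a^{a-1}=Ch^{1+\kappa}.$$

Thus $V\le Csh^{1+\kappa}$. Take $h=c_1s^{-1/\kappa}$ in (4), with $c_1$ small. ∎

*Note 1.* Counted in steps, exchange of cells cannot match the $O(1/s)$ rate of conditional gradient methods when $l\ge5$ and (e) holds, or when $l=4$ and (f) holds. The bounds do not cover curved cells, or the level sets used in Fedorov's Algorithm 2 and in Note 2 to his Theorem 3.

## 4. Numerical Procedure with Centred Cubes

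We keep Fedorov's choice of the two points and specify the sets around them. Distances and radii refer to the maximum norm. By (b) and (c), there is a constant $L$ such that, for any designs with $\Psi(A\setminus A')=\delta$,

$$|\gamma(x,A)-\gamma(x',A)|\le L\|x-x'\|,\qquad|\gamma(x,A)-\gamma(x,A')|\le L\delta,$$

$$\Phi[M(A')]-\Phi[M(A)]\le\int_{A'}\gamma(x,A)\,d\Psi-\int_A\gamma(x,A)\,d\Psi+L\delta^2.$$

Start with a radius $r=r_0$ so small that every cube of radius $r'\le r_0$ has measure at most $r'$. Constants may now depend on $L$ and $r_0$. Write $\gamma_s=\gamma(\cdot,A_s)$, and let $X_{1s},X_{2s}$ be the closed supports of the restrictions of $\Psi$ to $A_s$ and to $X\setminus A_s$.

**Algorithm.**

*Step a.* Find a maximum point $x_{1s}$ of $\gamma_s$ on $X_{1s}$ and a minimum point $x_{2s}$ on $X_{2s}$. Put $\Delta_s=\gamma_s(x_{1s})-\gamma_s(x_{2s})$. If $\Delta_s\le0$, stop: the design is optimal. Otherwise, halve $r$ for as long as $\Delta_s\le14Lr$.

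*Step b.* Take the cubes $P_s,Q_s$ of radius $r$ centred at $x_{1s},x_{2s}$. Let $\delta_s$ be the smaller of $\Psi(A_s\cap P_s)$ and $\Psi(Q_s\setminus A_s)$. Shrink one cube about its centre until both measures equal $\delta_s$, and perform (1).

**Theorem 3.** *Under (a)–(d), the algorithm satisfies*

$$\operatorname{loss}(A_s)\le Cs^{-2/(l-1)},\qquad\sum_s\delta_s<\infty.$$

*If (e) holds for boxes, then also $\operatorname{loss}(A_s)\ge cs^{-2/(l-1)}$.*

*Proof.* The two cubes are disjoint, and $\delta_s\le r$. Hence

$$\operatorname{loss}(A_{s+1})\le\operatorname{loss}(A_s)-11Lr\delta_s. \tag{9}$$

Call the steps made with a given $r$ a *phase*. At its first step $\Delta_s\le Cr$, because either the radius has just been halved or $r=r_0$. Convexity and (2) give

$$\operatorname{loss}(A_s)\le\Delta_s\Psi(A_s\setminus A^*)\le Cr\sqrt{\operatorname{loss}(A_s)}.$$

By (9) and (2), throughout the phase we have

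$$\operatorname{loss}(A_s)\le Cr^2,\qquad|\gamma_s-C^*-g|\le Cr,\qquad\sum_{\text{phase}}\delta_s\le Cr. \tag{10}$$

Divide the phase into consecutive groups of steps, closing a group as soon as its $\delta_s$ sum to at least $r$. The number of groups is bounded, and the sum within each is at most $2r$.

Fix a group and let $\bar\gamma$ be its first function $\gamma_s$. Then $|\gamma_s-\bar\gamma|\le2Lr$ during the group and just after it. Put $u_s=\max_{X_{1s}}\bar\gamma$ and $v_s=\min_{X_{2s}}\bar\gamma$. For the steps of the group,

$$u_s-v_s>10Lr,\qquad\bar\gamma\ge u_s-5Lr\ \text{ on }P_s\cap X,\qquad\bar\gamma\le v_s+5Lr\ \text{ on }Q_s\cap X.$$

It follows that $u_s$ does not increase and $v_s$ does not decrease. This has two consequences.

First, $P_s\cap Q_t\cap X=\emptyset$ for any steps $s,t$ of the group. Deleted cubes stay empty and included cubes stay full. So the centres of the unshrunk cubes $P_s$ of the group are at mutual distances at least $r$, and the same holds for the $Q_s$.

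Second, during the group and just after it, $\Delta_s$ exceeds its first value by at most $4Lr$. Hence $\Delta_s\le Cr$ throughout the phase.

Since $\Delta_s>0$, both $A_s\setminus A^*$ and $A^*\setminus A_s$ have positive measure. With (10), this gives $g(x_{1s})\ge-Cr$ and $g(x_{2s})\le Cr$. Also $g(x_{1s})-g(x_{2s})\le Cr$. Thus all centres lie in $\{|g|\le Cr\}$. By Lemma 1 and a comparison of volumes, this set contains at most $Cr^{1-l}$ points at mutual distances at least $r$.

Every step has an unshrunk cube, so the phase has at most $Cr^{1-l}$ steps. Summing over phases shows that the radius at step $s$ is at most $C(s+1)^{-1/(l-1)}$. The upper bounds now follow from (10). The lower bound follows from (5) with $d_t=C(t+1)^{-1/(l-1)}$. ∎

*Note 1.* For $l=2,3$ we have $p=l-1$. Under (a)–(e), the algorithm then has the best order among all exchanges of boxes. Its steps are summable, so it lies outside Fedorov's condition $\sum\delta_s=\infty$.

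## 5. Exchanges Attaining the Lower Bounds

Write $x=(x',x'')$ with $x'\in R^p$ and $x''\in R^q$.

**Theorem 4.** *Assume (a)–(d), and let the cells be boxes.*

*(i) If $g$ is the sum of a function of $x'$ and a function of $x''$, then for every $s\ge1$ some sequence of at most $s$ exchanges gives loss at most $Cs^{-2/p}$.*

*(ii) If $l\ge4$ and $g$ is of class $C^2$ near $X$, then for every $s\ge1$ some sequence of at most $s$ exchanges gives loss at most $Cs^{-2/\kappa}$.*

*Proof.* We ignore null sets and may assume that $s$ is large. We first build an approximation to $A^*$ by single inclusions and deletions, and then turn these into exchanges.

*One block.* Divide $X$ into cubes $I\times J$ of side $h$, where $I\subset R^p$ and $J\subset R^q$. Consider a block $B'\times B''$ made of such cubes. Suppose there are numbers $u_I,v_J$ such that $\tilde g=u_I-v_J$ is within $Ch$ of $g$ on each $I\times J$.

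Given $\zeta$, label the *row* $I\times B''$ by $u_I$ and the *column* $B'\times J$ by $v_J+\zeta$. Include the rows and delete the columns in order of decreasing labels, taking rows first in a tie. The cube $I\times J$ ends up included exactly when $u_I<v_J+\zeta$. In the block we thus obtain $\{\tilde g<\zeta\}$. We shall use $|\zeta|\le Ch$.

In case (i), take $X$ as the only block. This needs $O(h^{-p})$ operations.

*Case (ii).* For a large integer $k$, put

$$h=2k^{2-l},\qquad b=2k^{1-p},\qquad b'=2k^{1-q}.$$

The three grids are nested and $bb'=2h$. Use blocks in which $B'$ has side $b$ and $B''$ has side $b'$. In the block with centre $(z',z'')$,

$$g(x',x'')=g(x',z'')+g(z',x'')-g(z',z'')+O(bb'),$$

so the required numbers $u_I,v_J$ exist.

Call a grid cube of side $b$ *critical* if it meets $\{|g|\le b\}$. In each block containing a critical cube, use all the rows, but only the columns lying in critical cubes. Afterwards include or delete each noncritical cube according to the sign of $g$. Since $b/h\to\infty$, the result is $\{\tilde g<\zeta\}$ on all of $X$.

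By Lemma 1, the critical cubes have total volume $O(b)$, and their blocks have total volume $O(b')$. The numbers of columns, rows and noncritical cubes are therefore of orders at most

$$b^{1-p}h^{-q},\qquad b'^{\,1-q}h^{-p},\qquad b^{-l}.$$

The corresponding exponents of $k$ are $(p-1)^2+q(l-2)$, $(q-1)^2+p(l-2)$ and $l(p-1)$. The first two equal $\kappa(l-2)$. The third is no larger, because $p-1\le q(q-1)$. So $O(h^{-\kappa})$ operations suffice.

*Total measure.* In either case, perturb the $u_I,v_J$ slightly so that $\tilde g$ takes distinct values on distinct cubes of side $h$. The function $\zeta\mapsto\Psi(\tilde g<\zeta)$ then has jumps $O(h^l)$. Hence some $|\zeta|\le Ch$ gives a set $Y=\{\tilde g<\zeta\}$ with

$$|\Psi(Y)-1|\le Ch^2,\qquad Y\triangle A^*\subset\{|g|\le Ch\}. \tag{11}$$

*Balancing the steps.* Fix closed boxes $K_-\subset\{g<0\}$ and $K_+\subset\{g>0\}$, each of measure at least $\eta>0$, and let $K$ be their union. Any set $B$ with $\Psi((B\triangle A^*)\setminus K)\le\eta$ can be completed to a design $\hat B$. Outside $K$, let $\hat B$ agree with $B$. Inside $K$, take $K_-$ and either remove an end slab from it or add an end slab of $K_+$, in a fixed coordinate direction.

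Fix a finite union of boxes $B_0$ with $\Psi(B_0\triangle A^*)\le\eta/3$. A fixed number of exchanges leads from $A_0$ to $\hat B_0$, since the two differences can be cut into boxes that pair off with equal measures.

Fix also a partition of $X\setminus K$ into finitely many boxes of measure at most $\eta/3$. Starting from $B_0$, run the list of operations for $Y$ inside each of these boxes in turn. Outside $K$, the current set $B$ always differs from $A^*$ by measure at most $2\eta/3+Ch\le\eta$.

Each operation on $B$ is balanced in $\hat B$ by the opposite operation on a slab of $K_-$ or $K_+$. If both slabs are needed, cut the box of the operation in two. Each operation thus costs at most two exchanges. The final design is $\hat Y$, whose slab has measure $O(h^2)$. By (11) and (2), its loss is $O(h^2)$. Taking $h$ of order $s^{-1/p}$ or $s^{-1/\kappa}$ completes the proof. ∎

*Note 1 (Example 1).* Here $\Phi=-\log\det$. The information matrices form a compact convex set of positive definite matrices, so (c) holds. Choose $0<\rho<\sqrt l$ so that $A^*=\{x\in X:x^Tx>\rho^2\}$ has measure one. By symmetry, $M(A^*)=\operatorname{diag}(1,B^{-1})$, where $B$ is a multiple of the identity. Hence $A^*$ is optimal, with $g=C_0-x^TBx$ for a constant $C_0>0$.

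The point $\rho(1,\dots,1)/\sqrt l$ of $\Gamma$ is interior to $X$. The normals near it fill an open set of directions, so (e) holds for every $\mathcal N$. Theorems 1 and 4(i) apply.

*Note 2 (Example 2).* Add $\epsilon\, ij$ to the $(i,j)$ entry of $B$, and put $A^*=\{x\in X:x^TBx>C_0\}$. Choose the density $\psi$ in the span of $1$ and the $x_ix_j$ so that

$$\int_{A^*}\psi\,dx=1,\qquad\int_{A^*}xx^T\psi\,dx=B^{-1}.$$

This linear system has a nonsingular Gram matrix, continuous in $\epsilon$. As $\epsilon\to0$, its solution tends to the original constant density. First moments vanish by symmetry, so again $A^*$ is optimal and $g=C_0-x^TBx$.

For small $\epsilon\neq0$, the point of $\Gamma$ where $Bx$ is a positive multiple of $(1,\dots,1)$ is interior to $X$. There the two sides of (f) differ by a nonzero multiple of $\epsilon(i-j)(k-n)$. Theorems 2 and 4(ii) apply.

*Note 3.* The sequences of Theorem 4 use $g$, depend on the prescribed $s$, and may increase the loss on the way. They show that the exponents in Theorems 1 and 2 cannot be improved. I do not know whether, for $l\ge4$, these orders can be attained by exchanges that decrease the loss at every step.

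## REFERENCES

Applegate, D.L., G. Calinescu, D.S. Johnson, H. Karloff, K. Ligett and J. Wang (2007) Compressing Rectilinear Pictures and Minimizing Access Control Lists, Proc. 18th ACM–SIAM Symposium on Discrete Algorithms.

Chattopadhyay, A., M. Mahajan, N. Mande and N. Saurabh (2019) Lower Bounds for Linear Decision Lists, arXiv:1901.05911.

Erickson, J. (1999) Lower Bounds for Linear Satisfiability Problems, Chicago J. Theoret. Comput. Sci., Article 8.

Fedorov, V.V. (1986) The Experimental Design of an Observational Network: Optimization Algorithms of the Exchange Type, WP-86-62, Laxenburg, IIASA.

Fedorov, V.V. (1989) Optimal Design with Bounded Density: Optimization Algorithms of the Exchange Type, J. Statist. Plann. Inference, **22**, 1–13.

Gaivoronsky, A. (1985) Stochastic Optimization Techniques for Finding Optimal Submeasures, WP-85-28, Laxenburg, IIASA.

Grimmer, B. and N. Liu (2026) Lower Bounds for Linear Minimization Oracle Methods Optimizing over Strongly Convex Sets, arXiv:2602.22608.

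Halbey, J., D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta (2026) Lower Bounds for Frank-Wolfe on Strongly Convex Sets, arXiv:2602.04378.

Horowitz, E. and S. Sahni (1974) Computing Partitions with Applications to the Knapsack Problem, J. ACM, **21**, 277–292.

Jaggi, M. (2013) Revisiting Frank–Wolfe: Projection-Free Sparse Convex Optimization, Proc. 30th International Conference on Machine Learning, 427–435.

Rivest, R.L. (1987) Learning Decision Lists, Machine Learning, **2**, 229–246.

Scott, C. and R.D. Nowak (2006) Minimax-Optimal Classification with Dyadic Decision Trees, IEEE Trans. Inform. Theory, **52**, 1335–1353.

Uciński, D. (2005) Optimal Measurement Methods for Distributed Parameter System Identification, Boca Raton, CRC Press.

Wynn, H. (1982) Optimum Submeasures with Applications to Finite Population Sampling, in Statistical Decision Theory and Related Topics III, **2**, New York, Academic Press, 485–495.
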